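# ON THE WORST-CASE GLIVENKO–CANTELLI RATE FOR WEIGHTED EMPIRICALS WITH UNIFORMLY INTEGRABLE CONDITIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be adapted random variables whose conditional laws satisfy $P_j(A)\le\omega(\mu(A))$, where $\mu$ is a probability and $\omega$ a concave modulus. For predictable weights $w_j$ and a countable class of sets of Vapnik–Chervonenkis dimension $d$, let $D=\sup_{C,N}|\sum_1^N w_j(I_C(X_j)-P_j(C))|$. We obtain an exponential bound for $D$. When $\omega(s)\log(1/s)$ is unimodal, it gives the worst-case value of $ED$ up to absolute constants, simultaneously in $\omega$, $d$ and the size of the weights. For such $\omega$, an inequality of Dvoretzky–Kiefer–Wolfowitz type holds for all these sequences if and only if $\sum_i(\int_{1/T_{i+1}}^{1/T_i}\omega(s)\,ds/s)^{1/2}<\infty$, where $T_0=1$ and $T_{i+1}=2^{T_i}$. For every $\omega$ and fixed $d$ we find the worst-case almost sure rate. When $\omega(s)=2/\log(e^2/s)$ and $w_j\equiv1$, this rate is $(n\log n)^{1/2}$.

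*Key words and phrases.* Glivenko–Cantelli theorem, weighted empiricals, predictable weights, adaptive sampling, Vapnik–Chervonenkis class.

## 1. Introduction

For independent real random variables with arbitrary distribution functions $F_j$, Singh (1975) gave an exponential bound for weighted empiricals which implies

$$\sup_x\max_{N\le n}\Big|\sum_1^N\big(I_{[X_j\le x]}-F_j(x)\big)\Big|=O((n\log n)^{1/2})\quad\text{w.p. }1.\tag{1}$$

He asked whether two facts about identically distributed variables survive: the rate $(n\log\log n)^{1/2}$, and a tail bound $K_1\exp(-K_2z^2/n)$. For independent variables and nonrandom weights they do (Bretagnolle (1981), Marcus and Zinn (1984)).

The probabilistic tool behind (1) is a martingale inequality. It is therefore natural to ask the same two questions when each weight and each law may depend on the past. Some restriction is needed, since otherwise the Glivenko–Cantelli theorem itself fails (Rakhlin, Sridharan and Tewari (2015)). We answer the questions for uniformly integrable conditional densities, the second under a regularity condition. In this setting the logarithm in (1) can be necessary.

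Let $\omega$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega(0)=0$ and $\omega(1)=1$. A *scheme* on a probability space $(\mathcal X,\mu)$ consists of a filtration $(\mathcal F_j)$, adapted $\mathcal X$-valued variables $X_j$, and $\mathcal F_{j-1}$-measurable real weights $w_j$. We require that $X_j$ have a conditional law $P_j$ given $\mathcal F_{j-1}$ with

$$P_j(A)\le\omega(\mu(A))\quad\text{for all measurable }A.\tag{2}$$

Every uniformly integrable family of densities satisfies (2) for some $\omega$. The scheme has *size* $n$, a positive integer, if $\sum|w_j|\le n$ and $\sum w_j^2\le n$. If these two sums are bounded by $A_1$ and $A_2$, multiplying the weights by $A_1/A_2$ gives size $\lceil A_1^2/A_2\rceil$.

Let $\mathcal C$ be a countable class of measurable sets of Vapnik–Chervonenkis (VC) dimension at most $d$, where $d\ge1$. Put

$$S_N(C)=\sum_1^Nw_j(I_C(X_j)-P_j(C)),\qquad D_N=\sup_{C\in\mathcal C}\max_{N'\le N}|S_{N'}(C)|,\qquad D=\sup_ND_N.$$

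Let $R(n,d)$ be the supremum of $ED$ over all spaces, all such classes and all schemes of size $n$.

In the *standard case*, $\mu$ is Lebesgue measure on $(0,1]$, the weights are $1$, and $\mathcal C$ consists of the sets $\bigcup_{i=1}^d((i-1)/d,\theta_i]$ with rational $\theta_i\in[(i-1)/d,i/d]$. For $d=1$ this is the case of distribution functions. Let $R^*(n,d)$ be the supremum of $E\sup_C|S_n(C)|$ in the standard case. Thus $R^*\le R$.

We now define the rate. Let $s_0=\frac12$, and let $s_{k+1}$ be the largest $s$ with $s\le s_k^2$ and $\omega(s)\le\omega(s_k)/2$. We call the indices $k$ *levels*, and set

$$c_k=\omega(s_k),\qquad h_k=\log_2(1/s_k),\qquad a_k=(c_kh_k)^{1/2}.$$

Divide the levels into *blocks* $B_i=\{k:t_i\le k<t_{i+1}\}$, where $t_0=0$ and $t_{i+1}=\lceil h_{t_i}\rceil$. For a finite set $B$ of levels let

$$\Phi_d(B)=\max\Big\{\sum_{k\in B}a_kx_k^{1/2}:\ 0\le x_k\le1,\ \sum x_k\le d\Big\}.$$

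This equals $(\sum_Ba_k^2)^{1/2}$ when $d=1$, and $\sum_Ba_k$ when $d\ge|B|$. Let $m$ be the largest $k$ with $nc_k\ge dh_k$, or $-1$ if there is none. Finally, put

$$\Psi=nc_{m+1}+(nd)^{1/2}\sum_i\Phi_d(B_i\cap[0,m]),\qquad \Psi_0=nc_{m+1}+(nd)^{1/2}\Phi_d([0,m]).\tag{3}$$

Clearly $\Psi_0\le\Psi$. The letter $K$ denotes absolute constants, not always the same, and $\asymp$ denotes equality up to such constants.

**THEOREM 1.** *For every $\omega$, every countable class of VC dimension at most $d$ and every scheme of size $n$,*

$$P[D>K\Psi+z]\le\exp(-2z^2/n)\qquad\text{for all }z\ge0.\tag{4}$$

*In particular $R(n,d)\le K\Psi$.*

Call $\omega$ *$Q$-regular* if $\phi(s)\le\omega(s)\log_2(1/s)\le Q\phi(s)$ on $(0,\frac12]$ for some unimodal function $\phi$. Monotone functions count as unimodal.

**THEOREM 2.** *For every $\omega$, $R^*(n,d)\ge\Psi_0/K$. If $\omega$ is $Q$-regular, then for all $n$ and $d$,*

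$$\Psi/(KQ^{1/2})\le R^*(n,d)\le R(n,d)\le K\Psi.\tag{5}$$

For example, let $\omega(s)=2/\log(e^2/s)$. Then $a_k\asymp1$ and $h_k\asymp2^k$, so for $n\ge2d$,

$$R(n,d)\asymp\{ndL\min(d,L)\}^{1/2},\qquad L=\log(n/d).\tag{6}$$

For $d=1$ this is the rate in (1). For $d\le L$ it grows linearly in $d$, rather than as $d^{1/2}$.

To answer the two questions, put $J(s)=\int_s^1\omega(u)\,du/u$ and, for $n\ge3$,

$$r_n=\inf_{0<s\le1/2}\big\{n\omega(s)+(nJ(s))^{1/2}\big\}+(n\log\log n)^{1/2}.$$

Let $n(N)$ be the least integer $\ge3$ which bounds both $\sum_1^N|w_j|$ and $\sum_1^Nw_j^2$.

**THEOREM 3.** (a) *Let $\omega$ be arbitrary. For every scheme and every countable VC class, $D_N=O(r_{n(N)})$ w.p. 1. In the standard case with $d=1$ there is a scheme with $\limsup D_n/r_n\ge1/K$ w.p. 1. The rate $r_n$ is $O((n\log\log n)^{1/2})$ if and only if $J(s)=O(\log\log(1/\omega(s)))$ as $s\to0$.*

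(b) *Let $\omega$ be $Q$-regular for some $Q$. The following are equivalent.*

(i) *There are $K_1,K_2>0$ such that $P[\sup_C|S_n(C)|>z]\le K_1\exp(-K_2z^2/n)$ for all $n$, all $z\ge0$ and all schemes in the standard case with $d=1$.*

(ii) *For each $d$ there is $K_1$ such that $P[D>z]\le K_1\exp(-z^2/n)$ for all $n$, all $z\ge0$, all countable classes of VC dimension at most $d$ and all schemes of size $n$.*

(iii) *With $T_0=1$ and $T_{i+1}=2^{T_i}$,*

$$\sum_i\Big(\int_{1/T_{i+1}}^{1/T_i}\frac{\omega(s)}s\,ds\Big)^{1/2}<\infty.\tag{7}$$

The following facts will be used throughout. For each $k$, either $s_{k+1}=s_k^2$ or $c_{k+1}=c_k/2$. Together with $\omega(s)\ge s$ and the definitions, this gives

$$h_{k+1}\ge2h_k,\quad h_k\ge2^k,\quad s_k^2\le c_{k+1}\le c_k/2,\quad\sum s_k\le1,\quad 2t_i\le 2^{t_i}\le t_{i+1}\le2h_{t_i}.\tag{8}$$

## 2. Proof of Theorem 1

Since $\Psi\ge n^{1/2}/2$, the last assertion follows from (4). By monotone convergence we may assume that $\mathcal C$ is finite and that $w_j=0$ for $j$ greater than a fixed $N$. We may then replace $\mathcal X$ by the finite set of non-null atoms generated by $\mathcal C$. By the first lemma below, it suffices to prove

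$$E\max_C|S_N(C)|\le K\Psi.\tag{9}$$

**LEMMA 1.** *If the left side of (9) is at most $R_0$ for all schemes of size $n$ on $(\mathcal X,\mu)$, then $P[D_N>R_0+z]\le\exp(-2z^2/n)$ for all of them.*

PROOF. For $y\in\mathbb R^{\mathcal C}$ and $u,v\ge0$, let $U_0(y,u,v)=\|y\|_\infty$ and

$$U_{i+1}(y,u,v)=\max_{P,w}\sum_xP(x)\,U_i\big(y+w(I_C(x)-P(C))_{C\in\mathcal C},\ u-|w|,\ v-w^2\big).$$

Here $P$ satisfies (2), $|w|\le u$ and $w^2\le v$. By induction $U_i$ is continuous, is 1-Lipschitz in $y$, and is at least $\|y\|_\infty$. The maximizing choices define a scheme, so $U_N(0,n,n)\le R_0$.

For any scheme of size $n$, the sequence $Z_j=U_{N-j}(S_j,\,n-\sum_1^j|w_i|,\,n-\sum_1^jw_i^2)$ is a supermartingale which dominates $\|S_j\|_\infty$. Given $\mathcal F_{j-1}$, the variable $Z_j$ lies in an interval of length $|w_j|$. By the lemma of Hoeffding (1963), $\exp\{\eta(Z_j-Z_0)-\eta^2\sum_1^jw_i^2/8\}$ is a supermartingale for $\eta\ge0$. Apply the maximal inequality with $\eta=4z/n$. ∎

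A *rule* is a predictable sequence $f=(f_j)$ of functions on $\mathcal X$, or of subsets of $\mathcal X$. We shall pick rules from countable families by means of a random index $\iota$, which may depend on the whole sample. A rule so picked has *cost* at most $H$ if $E\log(1/\nu(\iota))\le H$ for some nonrandom probability $\nu$ on the index set. Costs add when two picked rules are combined.

**LEMMA 2.** *Let $f$ be picked at cost at most $H$, where $H\ge1$, from a family of rules bounded in absolute value by $b$. If $E\sum_jP_j(f_j^2)\le V$, then*

$$E\Big|\sum_j(f_j(X_j)-P_jf_j)\Big|\le K\{(VH)^{1/2}+bH\}.$$

PROOF. For the $i$th rule let $M^i$ be the centered sum and $V^i=\sum_jP_j((f^i_j)^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $E\exp(\pm\eta M^i-\eta^2V^i)\le1$ for $0<\eta\le1/b$. Hence $\Lambda=\sum_i\nu(i)\cosh(\eta M^i)\exp(-\eta^2V^i)$ has mean at most 1, and

$$\eta|M^\iota|\le\eta^2V^\iota+\log(2/\nu(\iota))+\Lambda.$$

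Take expectations and put $\eta=\min\{1/b,(H/V)^{1/2}\}$. ∎

**LEMMA 3.** *Let $v_j\in[0,1]$ be predictable with $\sum v_j\le T$. Let $A_j$ be predictable sets on which $dP_j/d\mu\le M$. For $0<\alpha\le\frac13$, let $\mathcal D$ be the class of sets $C\triangle C'$, with $C,C'\in\mathcal C$, of $\mu$-measure at most $\alpha$. Then*

$$Y=\max_{A\in\mathcal D}\sum_jv_jI_{A\cap A_j}(X_j)\quad\text{satisfies}\quad EY\le4d+KTM\alpha^{1/2}.$$

PROOF. Let $p=4d$, and let $G\subset\mathcal X^p$ be the set of tuples lying in a single member of $\mathcal D$. Take $q=\lceil p/\alpha\rceil$ independent points with law $\mu$. If the first $p$ lie in a member of $\mathcal D$, fix such a member. By Markov's inequality it contains at most $2p$ of the other points with conditional probability at least $\frac12$.

By Sauer (1972), $\mathcal C$ has at most $(eq/d)^d$ traces on $q$ points, so $\mathcal D$ has at most $(eq/d)^{2d}$. Exchangeability now gives

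$$\tfrac12\mu^p(G)\le(eq/d)^{2d}(3p/q)^p\le(8e/\alpha)^{p/2}(3\alpha)^p.$$

Thus $\mu^p(G)^{1/p}\le K\alpha^{1/2}$.

Next, for any number $p$ of fixed points $z_1,\dots,z_p$,

$$E\sum_{j_1<\dots<j_p}\prod_iv_{j_i}I_{[X_{j_i}=z_i\in A_{j_i}]}\le\frac{(TM)^p}{p!}\prod_i\mu(z_i).$$

This follows by induction on $p$. Condition on $\mathcal F_{j_1}$, and note that the remaining budget $T'_j=T-\sum_1^jv_i$ is predictable and satisfies $\sum_jv_j(T'_j)^{p-1}\le T^p/p$.

Sum this inequality over $G$. The $p$th elementary symmetric function of numbers in $[0,1]$ with sum $Y$ is at least $(Y-p)_+^p/p!$. Hence $E(Y-p)_+^p\le(TM)^p\mu^p(G)$, and Jensen's inequality finishes the proof. ∎

We now classify the points, the sets and the weights by level.

*Points.* Put $\lambda_j(x)=0$ where $dP_j/d\mu\le2$. The set where $1/s_k<dP_j/d\mu\le1/s_{k+1}$ has $\mu$-measure at most $s_k$, and so has $P_j$-measure at most $c_k$. On this set put $\lambda_j=k$ if $s_{k+1}=s_k^2$, and $\lambda_j=k+1$ otherwise. The restriction $P_j^l$ of $P_j$ to $[\lambda_j=l]$ then satisfies

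$$P_j^l(\mathcal X)\le3c_l,\qquad dP_j^l/d\mu\le s_l^{-2}.\tag{10}$$

*Sets.* By Haussler (1995), a subclass of $\mathcal C$ which is $\alpha$-separated for the distance $\mu(C\triangle C')$ has at most $e(d+1)(2e/\alpha)^d$ members. Taking common refinements and using (8), we get nested partitions $\Pi_k$ of $\mathcal C$ into cells of diameter at most $s_k^{10}$, with $\log|\Pi_k|\le Kdh_k$. Order the cells and fix a representative of each.

Let $C^*$ maximize $|S_N(C)|$. Let $\mathcal A_k$ be the cell of $\Pi_k$ containing $C^*$, and let $C_k^*$ be its representative.

*Weights.* Put $b_k=nc_k/\Psi$. Since $\Psi^2\ge nd\sum_0^ma_k^2$,

$$\sum_{k=0}^mdh_kb_k\le\Psi,\qquad dh_kb_k^2\le nc_k\quad(k\le m).\tag{11}$$

Let $\kappa_j$ be the largest $k\le m$ with $|w_j|\le b_k$, or $-1$ if there is none. Put $w_{j,l}=w_jI_{[\kappa_j\ge l]}$, so that $|w_{j,l}|\le b_l$.

The next lemma is the main step. It says that within one block, at a typical time, only about $d$ levels contribute.

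**LEMMA 4.** *After an independent randomization there are set-valued rules $\Gamma^{k,l}$, for $0\le l\le m$ and $-1\le k\le l$, with $\Gamma_j^{-1,l}=\emptyset$ and $\Gamma_j^{l,l}=C_l^*$. For $k\ge0$, the rule $\Gamma^{k,l}$ is picked at cost at most $Kdh_k$. The numbers*

$$x_{k,l}=\frac1{3nc_l}E\sum_jw_{j,l}^2\,P_j^l(\Gamma_j^{k,l}\triangle C^*)$$

*satisfy $x_{k,l}\le1$, $x_{l,l}\le s_l^2$ and, for every block $B$ and every $i\ge0$,*

$$\sum_{k\in B,\ k+i\le m}x_{k-1,k+i}\le7(i+1)d.\tag{12}$$

PROOF. The first two inequalities follow from (10). Call a pair $k<l$ *inner* if $k\ge d$ and $k,l$ lie in the same block. For all other pairs $k<l$ take $\Gamma_j^{k,l}=\emptyset$.

Fix a block $B$ with least element $t$, and put

$$\gamma_j=\sum_{l\in B,\ l\le m}\frac{dh_t}{3nc_l}\,w_{j,l}^2P_j^l.$$

By (11), $\gamma_j\le P_j$. At time $j$, use a fresh independent uniform variable to draw a *marker* point from the subprobability $\gamma_j$. With the remaining probability no marker is drawn. Adding these variables to the filtration does not change $P_j$. Number the markers in order of arrival. Their total number $M$ satisfies $EM\le dh_t|B|\le2dh_t^2$.

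Let $\operatorname{rk}_j(\mathcal A)$ be the largest size of a set of markers, drawn before time $j$, which is shattered by the cell $\mathcal A$. Then $\operatorname{rk}_j(\mathcal A_k)$ lies in $[0,d]$, is nondecreasing in $j$, and is nonincreasing in $k$. Thus

$$\rho_k=n^{-1}E\sum_jw_j^2\operatorname{rk}_j(\mathcal A_k)$$

is nonincreasing and lies in $[0,d]$.

Let $E_{j,k}$ be the set of points at which a marker drawn at time $j$ would raise the rank of $\mathcal A_k$. Condition on the whole original scheme, which fixes $\mathcal A_k$ and all the $\gamma_j$. The rank rises at most $d$ times, so $E\sum_j\gamma_j(E_{j,k})\le d$. Therefore, for $l\in B$ with $l\le m$,

$$\frac1{3nc_l}E\sum_jw_{j,l}^2P_j^l(E_{j,k})\le\frac1{h_t}.\tag{13}$$

Now let $(k,l)$ be an inner pair in $B$. The index which picks $\Gamma^{k,l}$ consists of the cell $\mathcal A_k$ and a list. For each $p\le d$, the list gives the serial numbers of the first $p$-set of markers to be shattered by $\mathcal A_l$, with ties broken lexicographically. If there is no such set, it gives zeros.

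Any cell $\mathcal A\in\Pi_k$ and any list define a rule, as follows. At time $j$, take the largest listed set whose markers have all arrived before $j$, or the empty set if there is none. Find the first cell $\mathcal A'\in\Pi_l$ inside $\mathcal A$ which shatters it. Output the representative of $\mathcal A'$, or $\emptyset$ if there is no such cell. This is predictable.

The list has at most $d^2$ entries, all in $[0,M]$. Give the integer $u$ the weight $1/((u+1)(u+2))$. By Jensen's inequality the cost is at most

$$\log|\Pi_k|+2d^2\log(2+2dh_t^2)\le Kdh_k,$$

because $h_t\le h_k$ and $d\le k\le\log_2h_k$.

Suppose that $\operatorname{rk}_j(\mathcal A_k)=\operatorname{rk}_j(\mathcal A_l)=p$. Then $\mathcal A_l$ and $\mathcal A'$ shatter the same $p$ markers. Choose $2^p$ sets from each of these two cells which do the shattering. Consider a point $x\in\Gamma_j^{k,l}\triangle C^*$ at which the sets chosen from $\mathcal A_l$ all agree with $C^*$, and those chosen from $\mathcal A'$ all agree with $\Gamma_j^{k,l}$. The $2^{p+1}$ chosen sets belong to $\mathcal A_k$, and they shatter the $p$ markers together with $x$. Hence $x\in E_{j,k}$. By (10), each of the required agreements fails on a set of $P_j^l$-measure at most $s_l^8$.

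If the two ranks differ we use the bound $3c_l$ instead. In all cases, then,

$$P_j^l(\Gamma_j^{k,l}\triangle C^*)\le3c_l\{\operatorname{rk}_j(\mathcal A_k)-\operatorname{rk}_j(\mathcal A_l)\}+P_j^l(E_{j,k})+2^{d+1}s_l^8.$$

Since $s_l\le\min(c_l,2^{-d})$, this and (13) give

$$x_{k,l}\le\rho_k-\rho_l+1/h_t+s_l.$$

By telescoping, the inner pairs contribute at most $(i+1)d+3$ to (12). There are at most $d+i+2$ other pairs in that sum. This proves (12). ∎

PROOF OF (9). For each $j$, write $I_{C^*}$ as the sum of four terms:

$$I_{C^*}I_{[\lambda_j>\kappa_j]}+(I_{C^*}-I_{C^*_{\kappa_j}})I_{[\lambda_j\le\kappa_j]}+\sum_{k=1}^{\kappa_j}(I_{C_k^*}-I_{C_{k-1}^*})I_{[\lambda_j<k]}+\sum_{l=0}^{\kappa_j}I_{C_l^*}I_{[\lambda_j=l]}.$$

Only the first is present if $\kappa_j=-1$. We bound the expected absolute contribution of each term to $S_N(C^*)$.

By (10), the first term contributes at most $12E\sum_j|w_j|c_{\kappa_j+1}$. If $\kappa_j<m$, then $c_{\kappa_j+1}<|w_j|\Psi/n$. So the contribution is at most $12(\Psi+nc_{m+1})\le24\Psi$.

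For the second term fix $0\le k\le m$. The weights with $\kappa_j=k$ are bounded by $b_k$. Their absolute sum is at most $\Psi/c_{k+1}$, since it is at most $n/b_{k+1}$ when $k<m$ and at most $n$ when $k=m$. Apply Lemma 3 with $M=s_k^{-2}$ and $\alpha=s_k^{10}$, and bound the centering by (10). These indices contribute at most

$$4db_k+K\Psi s_k^3/c_{k+1}\le4db_k+K\Psi s_k.$$

By (8) and (11) the sum over $k$ is at most $K\Psi$.

For the $k$th summand of the third term, use Lemma 2 with $b=b_k$, $H=Kdh_k$ and $V=ns_{k-1}^8\le ns_{k-1}^2c_k$. We get $K\{s_{k-1}(nd)^{1/2}a_k+dh_kb_k\}$. The sum over $k$ is again at most $K\Psi$.

In the fourth term, write $I_{C_l^*}=\sum_{k=0}^l(I_{\Gamma_j^{k,l}}-I_{\Gamma_j^{k-1,l}})$. Apply Lemma 2 to each difference, with $b=b_l$, $H=Kdh_k$ and $V=3nc_l(x_{k-1,l}+x_{k,l})$. The terms $bH$ sum to at most $K\Psi$ by (8) and (11). So do the terms involving $x_{l,l}$. Since $h_k$ increases and $c_{k+i}\le2^{-i}c_k$, what remains is at most

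$$K(nd)^{1/2}\sum_{i\ge0}2^{-i/2}\sum_{k=0}^{m-i}a_kx_{k-1,k+i}^{1/2}.$$

By (12), the part of the inner sum with $k\in B$ is at most $\{7(i+1)\}^{1/2}\Phi_d(B\cap[0,m])$. Summing over the blocks and over $i$ gives $K\Psi$. This proves (9), and hence Theorem 1. ∎

## 3. Proof of Theorem 2

Let $Y,Y'$ be independent binomial $(N,p)$ variables with $p\le\frac12$. Their difference has variance $v\ge Np$ and fourth moment at most $v+3v^2$. Hölder's inequality gives

$$E|Y-Y'|\ge\tfrac12\min\{Np,(Np)^{1/2}\}.\tag{14}$$

Take independent uniform observations. Let $C$ contain the left half of $((i-1)/d,i/d]$ exactly when the count in that half exceeds its mean. By (14),

$$R^*(n,d)\ge K^{-1}\min\{n,(nd)^{1/2}\}.\tag{15}$$

Larger deviations are produced by many binary searches running at once, on staggered schedules.

**LEMMA 5.** *Let $G_1,G_2,\dots$ be finitely many finite groups of levels, each entirely preceding the next. Let $0\le x_k\le1$, with $\sum_{k\in G_r}x_k\le d$ for each $r$. Suppose that $x_k\le s_l$ whenever $l$ belongs to an earlier group than $k$. Then*

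$$R^*(n,d)\ge K^{-1}\sum_k\min\{nc_kx_k,\ (ndx_k)^{1/2}a_k\}.\tag{16}$$

PROOF. The levels with $c_k<2s_k$ contribute at most $K\min\{n,(nd)^{1/2}\}$ to the sum. By (15) we may discard them.

*The searches.* Start from the $d$ intervals $[(i-1)/d,i/d]$ and carry out Cantor's construction. At each step every cell loses its open middle third, called its *gap*, and leaves two cells. Allot $g_k=\lceil h_k/8\rceil$ consecutive steps to each level in use, in increasing order. By (8), the number $u_k$ of steps up to the end of level $k$ is at most $h_k/4+k+1$. Hence

$$2^k3^{u_k}\le K/s_k.\tag{17}$$

Let $M_r$ be the number of cells present when the steps of $G_r$ begin. For $k\in G_r$ put

$$y_k=x_k/d+2^{-k},\qquad q_k=M_ry_k+1,\qquad p_k=\delta c_k/q_k,$$

where $\delta\le\frac14$ is a small absolute constant. By (17) and the hypothesis, $x_k\le Kd/M_r$. Therefore

$$dy_k/q_k\ge\tfrac12\min(dy_k,\ d/M_r)\ge x_k/K.\tag{18}$$

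In each of these $M_r$ cells we run one *search*. The searches of $G_r$ start at clock times $0,1/M_r,\dots,(M_r-1)/M_r$. Each goes through the steps of $G_r$ in order, spending a half-open *slot* of length $y_k/g_k$ on each step of level $k$. At the end of a slot it moves from its current cell to the left or the right subcell. All searches end before clock time 4. At any time at most $q_k$ searches are at level $k$.

Observation $j\le n$ is taken at clock time $4(j-1+U)/n$, where $U$ is uniform on $[0,1)$. We condition on $U$ for now. At observation $j$, each running search $e$ tosses an independent coin $\xi_{e,j}$. Its success probability is $p_k$ if the search is at level $k$.

At the end of a slot, the search compares its number $Y$ of successes in that slot with an independent copy $Y'$. It moves right if $Y>Y'$ and left if $Y<Y'$, and a fair coin breaks ties. Thus all moves are fair and independent. The variable $U$, the copies and the tie-breakers are put in $\mathcal F_0$, and the coins $\xi_{e,j}$ in $\mathcal F_j$.

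List the searches with the later groups first. Let $L_j$ be the first search whose coin succeeds at observation $j$, and draw $X_j$ uniformly from the gap of its current cell. If no coin succeeds, put $L_j=0$ and draw $X_j$ uniformly from $(0,1]$.

*Verification of (2).* We have $P_j=\nu+(1-\|\nu\|)\mu$, where $\nu$ is carried by the current gaps, which are disjoint. The gaps of level $k$ carry mass at most $\delta c_k$. Since $q_k\ge d2^{-k}$, (17) shows that the density of $\nu$ on them is at most $p_kd3^{u_k}\le K\delta c_k/s_k$.

Let $\mu(A)=s>0$. The levels with $s_k\le s$ carry total mass at most $2\delta\omega(s)$. For the other levels, $c_k/s_k\le\omega(s)/s$ by concavity. Hence $\nu(A)\le K\delta\omega(s)\le\omega(s)/2$ when $\delta$ is small. Also

$$P_j(A)\le s+(1-s)\nu(A).$$

Let $k_0$ be the least level in use. If $s\le s_{k_0}$, then $s\le\omega(s)/2$, and (2) follows. If $s>s_{k_0}$, concavity gives $\omega(s)-s\ge(1-s)c_{k_0}/2$. Since $\|\nu\|\le2\delta c_{k_0}$, (2) follows again.

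*The deviation.* In the $i$th initial interval, follow the search of $G_1$ to its final cell, then the search of $G_2$ in that cell, and so on. Let $\theta_i$ be the left endpoint of the last cell, and put $C=\bigcup_i((i-1)/d,\theta_i]$.

Every gap is either contained in $C$ or disjoint from it. Let $W_{e,j}$ indicate that the gap of search $e$ at observation $j$ is contained in $C$. Then

$$ES_n(C)=\sum_{j,e}\operatorname{Cov}(I_{[L_j=e]},W_{e,j})+\operatorname{Cov}\Big(\sum_jI_{[L_j=0]},\ \mu(C)\Big).$$

The $L_j$ are independent, so the last term is at least $-n^{1/2}$.

Let $e$ be a search of $G_r$ inside the $i$th initial interval. Write $W_{e,j}=Z+Z'\zeta$, where:

- $Z$ indicates that $\theta_i$ lies to the right of the starting cell of $e$;
- $Z'$ indicates that $\theta_i$ lies in that cell;
- $\zeta$ indicates that $e$ moves right at the end of the current slot.

Write also $I_{[L_j=e]}=\xi_{e,j}\chi$, where $\chi$ indicates that no search listed before $e$ succeeds. The pair $(Z,Z')$ depends only on earlier groups. The variable $\chi$ depends only on other searches of the same or later groups. By independence,

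$$\operatorname{Cov}(I_{[L_j=e]},W_{e,j})=EZ'\cdot E\chi\cdot\operatorname{Cov}(\xi_{e,j},\zeta).$$

Here $EZ'=d/M_r$ and $E\chi\ge1-\delta\sum c_k\ge\frac12$. The covariances on the right are nonnegative, and their sum over a slot is $\operatorname{Cov}(Y,\zeta)=\frac14E|Y-Y'|$.

Now average over $U$. A slot of level $k$ contains $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$ observations, with mean $\ell=ny_k/(4g_k)$. By (14), the $M_rg_k$ slots of level $k$ contribute at least

$$K^{-1}dg_k\min\{\ell p_k,(\ell p_k)^{1/2}\}.$$

By (18), $dg_k\ell p_k\ge nc_kx_k/K$. So this contribution is at least a constant times the $k$th term of (16). The loss $n^{1/2}$ is absorbed by using (15). ∎

We now prove the theorem. Lemma 5 with the single level $m+1$ and $x_{m+1}=1$ gives $R^*\ge nc_{m+1}/K$. This settles the case $m=-1$. If $m\ge0$, the single level $m$ gives $R^*\ge dh_m/K$, and so $\sum_0^mdh_k\le KR^*$. Since $(uv)^{1/2}\le\min\{u,(uv)^{1/2}\}+v$, it follows that

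$$(nd)^{1/2}\sum_ka_kx_k^{1/2}\le KR^*\tag{19}$$

whenever the groups in Lemma 5 lie in $[0,m]$. With a single group this gives $\Psi_0\le KR^*$.

Now let $\omega$ be $Q$-regular. Call $i\ge1$ *good* if $t_{i-1}\ge d$, $B_{i+1}\subset[0,m]$, and $\phi(s_k)$ is monotone for $k$ in $G_i'=B_{i-1}\cup B_i\cup B_{i+1}$. The blocks with $t_{i+1}\le d$ together contribute at most $\Phi_d([0,m])$ to the sum in (3). At most seven other blocks which meet $[0,m]$ fail to be good. So only the good blocks remain to be treated.

For good $i$, take $x$ attaining $\Phi_d(B_i)$, and let $A=\max_{B_i}a_k$. Fewer than $t_i$ entries of $x$ exceed $d/t_i$. By the Cauchy–Schwarz inequality they contribute at most $A(dt_i)^{1/2}$.

One of the two neighboring blocks has at least $t_i/2$ levels, all with $a_k\ge AQ^{-1/2}$. Putting the value $d/t_i$ on $\lceil t_i/2\rceil$ of them yields at least $\frac12A(dt_i/Q)^{1/2}$. Choosing between this vector and the small entries of $x$, we obtain a vector $x^i$ supported in $G_i'$ with

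$$x_k^i\le d/t_i,\qquad\sum_kx_k^i\le d,\qquad\sum_ka_k(x_k^i)^{1/2}\ge\Phi_d(B_i)/(4Q^{1/2}).$$

Use as groups the $G_i'$, for good $i$ in one residue class modulo 6. A level $l$ in a group preceding $G_i'$ satisfies $l<t_{i-4}$, so $s_l\ge2^{-t_{i-3}}\ge1/t_{i-2}$. Also $dt_{i-2}\le t_{i-1}^2/2\le2^{t_{i-1}}\le t_i$. Hence $x_k^i\le s_l$, and (19) applies. Adding over the six residue classes proves (5). ∎

## 4. Proof of Theorem 3

We first compare the various rates. Suppose that $m\in B_i$. The blocks before $B_{i-2}$, if there are any, contribute to the sum in (3) at most

$$\sum_{k<t_{i-2}}h_k^{1/2}\le Kt_{i-1}^{1/2}.$$

Since $2^{t_{i-1}}\le t_i\le m\le\log_2n$, we have, for every $\omega$ and $n\ge3$,

$$\Psi_0\le\Psi\le3\Psi_0+K(nd\log\log n)^{1/2}.\tag{20}$$

Further, $\Phi_d\le d^{1/2}\Phi_1$, $nc_{m+1}\le(nd)^{1/2}a_{m+1}$, and $m$ is nonincreasing in $d$. Hence

$$\Psi(n,d)\le2d\,\Psi(n,1).\tag{21}$$

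Put $W(h)=\omega(2^{-h})$. Since $c_kh_{k+1}$ equals $2a_k^2$ or $2a_{k+1}^2$,

$$\tfrac12a_{k+1}^2\le\int_{h_k}^{h_{k+1}}W(h)\,dh\le2(a_k^2+a_{k+1}^2).\tag{22}$$

Thus $J(s_k)\asymp\sum_0^ka_l^2$.

Let $r_n'$ be the infimum in the definition of $r_n$. We claim that $r_n'\asymp\Psi_0(n,1)$. For the upper bound on $r_n'$, take $s=s_m$ if $c_{m+1}=c_m/2$. Otherwise take $s=s_{m+1}$, and note that then $a_{m+1}\le a_m$.

For the lower bound fix $s$. The levels $k\le m$ with $s_k\ge s$ contribute at most $K(nJ(s))^{1/2}$ to $\Psi_0$. For the other levels $k\le m$ we have $n^{1/2}a_k\le nc_k$, and these terms sum to at most $2n\omega(s)$. The term $nc_{m+1}$ is at most $n\omega(s)$ if $s_{m+1}<s$, and at most $n^{1/2}a_{m+1}\le K(nJ(s))^{1/2}$ otherwise. This proves the claim. By (20) and (21), $\Psi(n,d)\le Kdr_n$.

(a) Replace $w_j$ by zero once $n(j)>2^i$. This is a predictable change, and it gives a scheme of size $2^i$. Apply (4) with $z=(2^i\log i)^{1/2}$. The Borel–Cantelli lemma and $r_n\le r_{2n}\le Kr_n$ give the upper rate.

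For the lower rate, suppose first that $r_n'\le(n\log\log n)^{1/2}$ for all large $n$. Independent uniform variables then suffice, since for them $\limsup D_n/(n\log\log n)^{1/2}=2^{-1/2}$ w.p. 1 (Chung (1949)).

Otherwise, for infinitely many $n$, Theorem 2 gives a standard scheme of length $n$ with $ED_n\ge r_n/K$. By (4), $ED_n^2\le Kr_n^2$. The Paley–Zygmund inequality gives $P[D_n\ge r_n/K]\ge1/K$. Concatenate independent schemes of this kind, each longer than all its predecessors together. The deviation within one piece is at most twice the value of $D_N$ at the end of that piece. The second Borel–Cantelli lemma now gives the lower rate.

If $J(s)=O(\log\log(1/\omega(s)))$, choosing $\omega(s)=n^{-1/2}$ gives $r_n=O((n\log\log n)^{1/2})$. Conversely, assume this rate. For small $s$ take $n=\lceil\omega(s)^{-4}\rceil$. A near-minimizer $s'$ for $r_n'$ has $\omega(s')<\omega(s)$, so $J(s)\le J(s')=O(\log\log n)$.

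(b) Clearly (ii) implies (i). If (i) holds, then $R^*(n,1)=O(n^{1/2})$. Since $m\to\infty$ with $n$, (5) gives

$$\sum_i\Phi_1(B_i)<\infty.\tag{23}$$

If (23) holds, then $\Psi=O(n^{1/2})$ for fixed $d$. Then (4) and the inequality $2(z-b)^2\ge z^2-2b^2$ give (ii).

It remains to compare (23) with (7). Put $H_i=h_{t_i}$. By (22), condition (23) is equivalent to $\sum_i(\int_{H_i}^{H_{i+1}}W)^{1/2}<\infty$. A change of variable shows that (7) is the same condition with $T_i$ in place of $H_i$.

Either condition forces $a_k\to0$, so that $\phi(s_k)$ is eventually nonincreasing. Then $a_{k+1}^2\le Qa_k^2$, and hence $h_{k+1}\le2Qh_k$, for large $k$. Consequently $2^{H_i}\le H_{i+1}\le2^{2^{H_i}}$ for large $i$. Each interval $[H_i,H_{i+1}]$ therefore meets a bounded number of the intervals $[T_j,T_{j+1}]$, and conversely. So the two series converge together. ∎

## 5. Remarks

The lower bounds for $R(n,d)$ persist for independent observations, provided the weights are predictable. For fixed $U$, the construction in Lemma 5 uses only finitely many laws at each time. Lay out one independent observation, with its coins, for each time and each of these laws. Give weight 1 to the observation which the construction calls for, and weight 0 to the others. This is a scheme of size $n$ based on independent, non-identically distributed variables. For predictable weights with identically distributed errors, see Koul and Ossiander (1994).

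Replacing every $x_{k,l}$ by 1 in Section 2 gives the ordinary chaining bound, with $\sum a_k$ in the role of Dudley's entropy integral. Condition (7) lies between $\sum a_k<\infty$ and Dini's condition $J(0+)<\infty$. Dini's condition is necessary for (i) for every $\omega$, by the first part of Theorem 2. It is not sufficient. To see this, let $\omega$ be proportional to

$$\sum_{i\ge2}\frac1{i^2\log\log T_i}\min\Big\{\frac1{\log(e^2/s)},\ \frac{sT_i}{\log(e^2T_i)}\Big\}.$$

This function is concave. It is regular, because $\omega(s)\log(e^2/s)$ is monotone. The $i$th summand has integral of order $i^{-2}$ against $ds/s$, both over $(0,1]$ and over $[1/T_i,1/T_{i-1}]$. So Dini's condition holds and (7) fails.

The closest earlier work is in online learning, where constraints on the conditional laws were introduced by Rakhlin, Sridharan and Tewari (2011). Bounded densities, that is $\omega(s)=\min(1,s/\sigma)$, were treated up to logarithmic factors by Haghtalab, Roughgarden and Shetty (2024) and by Block, Dagan, Golowich and Rakhlin (2022). For this $\omega$, (5) reads $R(n,d)\asymp\min\{n,(nd\log(2/\sigma))^{1/2}\}$. Block and Polyanskiy (2023) considered bounds on divergences.

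Condition (2) is the "generalized smoothness" of Blanchard and Kpotufe (2025). Blanchard, Shetty and Rakhlin (2026) proved that a family of laws makes all VC classes learnable if and only if it satisfies a condition of this form. Reducing (2) to the bounded case by truncating the density leads to bounds of order $\inf_s\{n\omega(s)+(nd\log(n/s))^{1/2}\}$. In example (6) with $d=1$ this is $n^{2/3}$, against the true order $(n\log n)^{1/2}$. Data-dependent confidence bands for the average conditional distribution function were given by Mineiro and Howard (2023) and by Hultberg, Zachariah and Ribeiro (2026).

Several devices in the proofs are borrowed. Predictable rules picked with hindsight, and the lower bound from a single binary search, go back to Ben-David, Pál and Shalev-Shwartz (2009). Chaining over such rules appears in Alon et al. (2021). Measuring progress by the size of shattered samples is related to Hanneke (2012) and to Goel, Hanneke, Moran and Shetty (2023). Lemma 1 is a value-function argument in the spirit of Rakhlin and Sridharan (2017). Lemma 3 uses the permutation argument of Vapnik and Chervonenkis (1971). The functional $\Phi_d$ is the interpolation norm between $\ell_1$ and $\ell_2$ which occurs in Montgomery-Smith (1990).

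All our lower bounds concern the worst case under (2), and a particular class or a smaller family of laws may behave better. For irregular $\omega$, (20) determines $R(n,d)$ only up to absolute constants and an additive term of order $(nd\log\log n)^{1/2}$. This suffices for the almost sure rate. For such $\omega$, condition (23) is still sufficient for (ii), but we have not found a necessary and sufficient condition.
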